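# Beyond the Spectrum of Random Kernel Matrices: A Corrected Gaussian Equivalence at Every Polynomial Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel matrices of high-dimensional data are often analyzed through a Gaussian model. For $n\asymp d^\ell$ random points in dimension $d$, the sum of a Wishart matrix and an independent Wigner matrix is known to reproduce the limiting spectrum. Clustering, graph cuts and support vector machines, however, are constrained optimization problems whose values the spectrum does not determine. In this paper we determine what becomes of the equivalence for such problems, for spherical data and every $\ell$. We treat all free energies and optima of the kernel quadratic form on the cube, under arbitrary data-independent constraints. Components of degree above $\ell$ always act as independent Gaussian noise. The component of degree $\ell$ acts as a Wishart matrix when $\ell=1$ or when it enters the maximization with a negative sign. Otherwise the Gaussian model can be wrong by an arbitrarily large factor, and we give its exact correction: a random external field, optimized over the $\ell$-th Wiener chaos. As an application, we compute the maximum cut of a dense random geometric graph to second order for $d\ll n\le d^{3-c}$.

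## 1 Introduction

Much of the high-dimensional theory of kernel methods rests on an equivalence principle. When the sample size $n$ is comparable to $d^\ell$, the degree-$\ell$ polynomial features of the data are treated as independent Gaussian vectors, and all higher degrees as independent noise. The kernel function then matters only through two numbers. Lu and Yau [13] proved this principle for the limiting eigenvalue distribution.

Similar replacements have long been used heuristically for other quantities, such as the free energy of networks with nonlinear couplings [19] and the learning curves of support vector machines [5]. These quantities involve a search over exponentially many vectors, which can exploit dependence between entries that the eigenvalue distribution does not detect.

The difficulty is greatest for $\ell\ge2$. The matrix has about $n^2$ entries but only $nd$ degrees of freedom, and some linear combinations of the polynomial features are far from Gaussian. Existing universality arguments need to exclude such combinations or to know them in advance. Here we let the optimization choose them, and we compute their effect.

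### 1.1 Our contributions

1. Theorem 1 shows that for $n\le d^{\ell-c}$, the part of the kernel of degree at least $\ell$ can be replaced by a Wigner matrix. The problem need not be convex and the kernel need not be continuous.
2. Theorem 2 gives the equivalent model for $n\asymp d^\ell$, for every $\ell$ and both signs. Corollary 1 transfers both theorems to optimal values, and Proposition 1 shows that the correction is necessary for every $\ell\ge2$.
3. Corollary 2 gives the maximum cut of a random geometric graph in terms of the Parisi constant.

### 1.2 Related work

**Spectra of kernel matrices.** The regime $n\asymp d$ was studied in [2, 7], and sparsified and quantized kernels in [11]. The equivalence at polynomial scales is established in [13, 14, 6]. These results concern eigenvalues, eigenvectors and ridge regression.

**Universality in learning.** Gaussian equivalence for empirical risk minimization is proved at the proportional scale in [9, 15]. The result of [15] allows non-convex losses, but requires the features to be asymptotically Gaussian along every admissible parameter. At the quadratic scale, [1] ensures this by restricting the spectrum of the parameter, and [16] studies message passing. The closest work is [22]. It shows that Gaussian equivalence fails for random features at the quadratic scale when the labels depend on a few directions, and repairs it by retaining those directions. We treat every $\ell$ and non-convex problems, and our non-Gaussian directions arise without any planted signal.

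**Techniques.** We use interpolation with Stein kernels, as in [18]. The relation between tensor contractions and Gaussian behavior is classical [17], and was used to decompose polynomials in [3]. Lemma 5 is an energy-increment argument in the style of [8, 12]. The main new step is the penalized interpolation of Lemma 6, which makes only the unstructured part of the features Gaussian.

### 1.3 Notations and organization of the paper

We write $A\cdot B$ and $\|A\|$ for the Euclidean inner product and norm of vectors and tensors. For matrices, $\|\cdot\|$ is the operator norm. For random variables, $\|\cdot\|_{L^p}$ is the $L^p$ norm. Constants $c,C>0$ do not depend on $d$ and may change from line to line. The orthonormal Hermite polynomials are $\mathrm{He}_k$, and $\zeta\sim\mathcal N(0,1)$.

Section 2 defines the model, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

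## 2 Preliminaries

Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. Let $N_k\sim d^k/k!$ be the dimension of the space of spherical harmonics of degree $k$. Let $q_k$ be the orthonormal (Gegenbauer) polynomials for the law of $x_1\cdot x_2$.

**Assumption 1 (High-dimensional asymptotics).** The integer $\ell\ge1$ is fixed and $d\to\infty$. Either $cd\le n\le d^{\ell-c}$ (the *subcritical* regime), or $n/N_\ell\to\alpha\in(0,\infty)$ (the *critical* regime).

**Assumption 2 (On the kernel function).** The function $f:\mathbb R\to\mathbb R$ is fixed, measurable and polynomially bounded.

Expand $f(\sqrt d\,t)=\sum_k\mu_{k,d}\,q_k(t)$ and set $\mu_k=\mathbb E[f(\zeta)\mathrm{He}_k(\zeta)]$. The polynomial $q_k(\cdot/\sqrt d)$ converges coefficientwise to $\mathrm{He}_k$. Dominated convergence then gives $\mu_{k,d}\to\mu_k$ and $\sum_k\mu_{k,d}^2\to\sum_k\mu_k^2$.

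We study the matrix with zero diagonal and entries
$$K_{ij}=\frac1{\sqrt n}\Big(f(\sqrt d\,x_i\cdot x_j)-\sum_{k<\ell}\mu_{k,d}\,q_k(x_i\cdot x_j)\Big),\qquad i\ne j.$$
In the critical regime, the subtracted terms do not affect the limiting spectrum. They are explicit, of rank $o(n)$ up to their diagonal, and of diverging norm, so they act on a larger scale than the one studied here. Corollary 2 treats an example in which they are kept.

Let $G$ be symmetric, with zero diagonal and independent $\mathcal N(0,1/n)$ entries above it. Let $W$ have zero diagonal and entries $W_{ij}=g_i\cdot g_j/\sqrt{nN_\ell}$, for standard Gaussian $g_i\in\mathbb R^{N_\ell}$. The matrix $G$, the $g_i$ and the data are all independent. Up to a negligible diagonal, the Gaussian model of [13] is
$$\tilde K=\mu_\ell W+\sigma G,\qquad \sigma^2=\sum_{k>\ell}\mu_k^2 .$$

**Assumption 3 (On the problem).** For each $n$, $\pi$ is a deterministic probability measure on $[-1,1]^n$, and $\Omega:[-1,1]^n\to[-\infty,0]$ is a deterministic function with supremum $0$.

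For a matrix $J$ and a field $h\in\mathbb R^n$, define the free energy and the optimal value
$$F(J,h)=\frac1n\log\int e^{s^{\sf T}Js+h\cdot s}\,\pi(ds),\qquad \mathrm{OPT}(J,h)=\frac1n\sup_{s\in[-1,1]^n}\big\{s^{\sf T}Js+h\cdot s+\Omega(s)\big\}.$$
We omit $h$ when it is zero. Temperatures and signs are absorbed into $f$. Examples include balanced kernel $2$-means, densest subsets, maximum cuts, and the dual of a soft-margin support vector machine whose labels are independent of the data.

Finally, let $\Xi_\ell$ be the set of finite sums $\xi=\sum_ac_a\mathrm{He}_\ell(v_a\cdot z)$, where $z$ is standard Gaussian in any finite dimension and the $v_a$ are unit vectors. These are the finite-dimensional elements of the $\ell$-th Wiener chaos.

## 3 Main results

We begin with the regime in which all remaining degrees act as noise.

**Theorem 1 (Equivalent model in the subcritical regime).** *Under Assumptions 1–3, in the subcritical regime,*
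$$F(K)-\mathbb E F\big((\mu_\ell^2+\sigma^2)^{1/2}G\big)\to0\quad\text{in }L^1 .$$

In the critical regime, the answer depends on the sign of $\mu_\ell$.

**Theorem 2 (Equivalent model in the critical regime).** *Let Assumptions 1–3 hold in the critical regime, and put $\gamma=\mu_\ell\sqrt{n/N_\ell}$.*

*(i) If $\ell=1$ or $\mu_\ell\le0$, then $F(K)-\mathbb EF(\tilde K)\to0$ in $L^1$.*

*(ii) If $\ell\ge2$ and $\mu_\ell>0$, then*
$$F(K)-\sup_{\xi\in\Xi_\ell}\Big\{\mathbb EF\big(\tilde K,\,2\gamma(\xi_1,\dots,\xi_n)\big)-\gamma\,\mathbb E\xi^2\Big\}\to0\quad\text{in }L^1,$$
*where the $\xi_i$ are independent copies of $\xi$, independent of $\tilde K$.*

Since the sequence of measures $\pi$ is arbitrary, the convergence is uniform in $\pi$.

**Corollary 1 (Optimal values).** *Theorems 1 and 2 hold with $\mathrm{OPT}$ in place of $F$.*

**Remark 1 (On the external field).** The data have no preferred direction, but a maximizer can choose one, say $v$, and correlate $s_i$ with $\mathrm{He}_\ell(\sqrt d\,v\cdot x_i)$. The field accounts for all choices of this kind. Taking $\xi=0$ shows that the Gaussian model is always an asymptotic lower bound.

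This lower bound can be far from the truth.

**Proposition 1 (Failure of the uncorrected model).** *Let $\ell\ge2$ and $f=\mathrm{He}_\ell$, in the critical regime. Let $\Omega=0$ on $\{s\in\{0,1\}^n:\sum_is_i\le n/\alpha\}$ and $\Omega=-\infty$ elsewhere. For all sufficiently large $\alpha$, with probability tending to one,*
$$\mathrm{OPT}(K)\ge c\,\alpha^{-3/2}(\log\alpha)^\ell,\qquad \mathrm{OPT}(\tilde K)\le C\alpha^{-3/2}\log\alpha,$$
*where $c,C$ depend only on $\ell$.*

**Remark 2 (On quantized kernels).** The corrected model still depends on $f$ only through $(\mu_\ell,\sigma)$. Two kernel functions that share this pair give asymptotically the same value in every problem above, even if one is smooth and the other takes finitely many values.

It is known that $n^{-1}\mathbb E\max_{s\in\{\pm1\}^n}s^{\sf T}Gs\to2P_*$, where $P_*\approx0.7632$ is the Parisi constant [20]. This constant governs extremal cuts of graphs with independent edges [4].

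**Corollary 2 (Maximum cut of a geometric graph).** *Join $i$ and $j$ when $x_i\cdot x_j>0$, and let $E$ be the edge set. If $n/d\to\infty$ and $n\le d^{3-c}$, then*
$$\frac{\mathrm{MaxCut}-|E|/2}{n^{3/2}}\to\frac{P_*}{4}\sqrt{1-\frac2\pi}\quad\text{in probability}.$$

For independent edges of probability $1/2$, the corresponding limit is $P_*/4$.

## 4 Conclusion and perspectives

We have identified the equivalent model of a random kernel matrix for quadratic problems on the cube, at every polynomial scale. The Wigner part of the spectral model is always correct. The Wishart part needs a correction only when $\ell\ge2$ and its coefficient is positive.

The theorems reduce kernel problems to Gaussian problems with an independent field, and do not evaluate the latter in general. Data-dependent labels and anisotropic data are not covered, and are natural next cases.

## A Proofs of theorems and auxiliary results

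### A.1 Setup and notations

Brackets $\langle\cdot\rangle$ denote Gibbs averages, and superscripts $1,2$ denote independent Gibbs samples. The $\varepsilon_i$ are independent random signs. We write $X\prec a$ if, for each $p$, $\|X\|_{L^p}\le a(\log d)^{C_p}$ for large $d$.

Set $\|J\|_\square=n^{-1}\sup_{u,v\in[-1,1]^n}|u^{\sf T}Jv|$. Then $\mathbb E\|G\|_\square\le\mathbb E\|G\|\le C$, and
$$|F(J,h)-F(J',h')|\le\|J-J'\|_\square+\|h-h'\|_1/n.\tag{1}$$

We use two standard inequalities.

* **Symmetrization and contraction** [10, Lemma 6.3 and Theorem 4.12]. For independent $X_i$, a class of functions $\phi$, and a $1$-Lipschitz $\chi$ with $\chi(0)=0$,
$$\Big\|\sup_\phi\Big|\sum_i\big(\chi(\phi(X_i))-\mathbb E\chi(\phi(X_i))\big)\Big|\Big\|_{L^p}\le4\Big\|\sup_\phi\Big|\sum_i\varepsilon_i\phi(X_i)\Big|\Big\|_{L^p}.\tag{2}$$
We take $\chi=|\cdot|$ unless stated otherwise.
* **Matrix Bernstein** [21]. Let $Z_i$ be independent centered matrices of dimensions polynomial in $d$. If $\|Z_i\|\le R$, and both $\|\sum\mathbb EZ_iZ_i^{\sf T}\|$ and $\|\sum\mathbb EZ_i^{\sf T}Z_i\|$ are at most $v$, then $\|\sum Z_i\|\prec\sqrt v+R$.

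**Spherical harmonics.** Let $\mathcal H_k\cong\mathbb R^{N_k}$ be the space of traceless symmetric $k$-tensors, and $P_k$ the orthogonal projection onto it. With $z\sim\mathcal N(0,I_d)$, put
$$\Phi_k(x)=c_kP_k(x^{\otimes k}),\qquad c_k^2=\mathbb E\|z\|^{2k}/k!\sim N_k .$$
For $k\ge1$, the vector $\Phi_k(x)$ is centered with identity covariance, $\|\Phi_k(x)\|^2=N_k$, and $q_k(x\cdot y)=\Phi_k(x)\cdot\Phi_k(y)/\sqrt{N_k}$.

Its coordinates are Laplace eigenfunctions with eigenvalue $\omega_k=k(k+d-2)$. Thus, for Lipschitz $w$ and the spherical gradient $\nabla$,
$$\mathbb E[(A\cdot\Phi_k)\,w]=\omega_k^{-1}\,\mathbb E[\nabla(A\cdot\Phi_k)\cdot\nabla w].\tag{3}$$
The Poincaré inequality reads $\operatorname{Var}w\le\mathbb E\|\nabla w\|^2/(d-1)$, and it tensorizes.

**Flattenings.** Let $\|A\|_{\rm fl}$ be the largest operator norm of $A\in\mathcal H_k$ viewed as a $d^r\times d^{k-r}$ matrix, over $1\le r<k$. For $k=1$, set $\|A\|_{\rm fl}=0$.

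By isotropy, such a flattening $Z$ of $\Phi_k(x)$ satisfies $\mathbb EZZ^{\sf T}\preceq d^{k-r}I$ and $\mathbb EZ^{\sf T}Z\preceq d^rI$. Matrix Bernstein gives, uniformly over deterministic $s\in[-1,1]^n$,
$$\Big\|\sum_is_i\Phi_k(x_i)\Big\|_{\rm fl}\prec\sqrt{nd^{k-1}}+\sqrt{N_k},\qquad\Big\|\sum_i\Phi_k(x_i)\Phi_k(x_i)^{\sf T}\Big\|\prec n+N_k.\tag{4}$$

**Lemma 1 (Cut norm).** *Let $\phi=\sum_{k\ge\ell}b_kq_k$. Let $J$ have zero diagonal and entries $\phi(x_i\cdot x_j)/\sqrt n$. Then $\mathbb E\|J\|_\square\le4(8+\sqrt{n/N_\ell})\|\phi\|_{L^2}$.*

*Proof.* Normalize $\|\phi\|_{L^2}=1$. For a uniformly random subset $I$ of the indices, $u^{\sf T}Jv=4\,\mathbb E_I\sum_{i\in I,j\notin I}u_iJ_{ij}v_j$.

Fix $I$ and define the Hilbert space valued map $\Psi=\bigoplus_kb_kN_k^{-1/2}\Phi_k$. It has norm one and covariance at most $N_\ell^{-1}$ times the identity. Moreover,
$$\mathbb E_x\Big(\sum_{j\notin I}v_j\phi(x\cdot x_j)\Big)^2=\Big\|\sum_{j\notin I}v_j\Psi(x_j)\Big\|^2 .$$
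Applying (2) conditionally on $(x_j)_{j\notin I}$ gives
$$\mathbb E\sup_v\sum_{i\in I}\Big|\sum_{j\notin I}J_{ij}v_j\Big|\le\sqrt n\,\mathbb E\sup_v\Big\|\sum_{j\notin I}v_j\Psi(x_j)\Big\|+4\sum_{j\notin I}\mathbb E\Big|\sum_{i\in I}\varepsilon_iJ_{ij}\Big| .$$
The last term is at most $4n$. The supremum on the right equals $\sup_{\|w\|=1}\sum_{j\notin I}|w\cdot\Psi(x_j)|$. By (2) again, its mean is at most $n/\sqrt{N_\ell}+4\sqrt n$. ∎

For $A\in\mathcal H_k$ and $B\in\mathcal H_m$, define the function $\Gamma_{A,B}=\omega_k^{-1}\nabla(A\cdot\Phi_k)\cdot\nabla(B\cdot\Phi_m)$ on the sphere.

**Lemma 2 (Gradients of unstructured harmonics).** *For $1\le m\le k$,*
$$\mathbb E\big|\Gamma_{A,B}(x)-1_{k=m}\,A\cdot B\big|\le C\big(\|A\|_{\rm fl}+\|A\|/d\big)\|B\| .$$

*Proof.* Let $x=z/\|z\|$ and $p_A(z)=A\cdot z^{\otimes k}$. Since $A$ is traceless, $p_A$ is the multiple Wiener integral of $A$. With $\partial$ the Euclidean gradient, put $Q=\partial p_A\cdot\partial p_B/(k\sqrt{k!\,m!})$.

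By the product formula [17, Theorem 2.7.10], $Q$ is a linear combination of the Wiener integrals of the contractions $A\otimes_rB$, $1\le r\le m$, with coefficients depending only on $k,m,r$. The term $r=k$ occurs only if $m=k$, and it equals $A\cdot B$. For $r<k$ we have $\|A\otimes_rB\|\le\|A\|_{\rm fl}\|B\|$. Hence
$$\mathbb E|Q(z)-1_{k=m}A\cdot B|\le C\|A\|_{\rm fl}\|B\|.$$

Subtracting the radial derivatives gives
$$\Gamma_{A,B}(x)=\frac{c_kc_m}{\omega_k}\,\partial p_A(x)\cdot\partial p_B(x)-\frac{km}{\omega_k}\,(A\cdot\Phi_k(x))(B\cdot\Phi_m(x)).$$
The second term has $L^1$ norm at most $C\|A\|\|B\|/d$. By homogeneity and the independence of $x$ and $\|z\|$, the first term is $\mathbb E[Q(z)\mid x]$ times a constant $1+O(1/d)$. Jensen's inequality concludes the proof. ∎

The same representation shows that $\|A\cdot\Phi_k(x)-p_A(z)/\sqrt{k!}\|_{L^2}=o(1)\|A\|$. Also $p_A(z)\in\Xi_k$, because the powers $v^{\otimes k}$ span the symmetric tensors.

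### A.2 Proof of Theorem 1

Let $K_m$ have zero diagonal and entries $q_m(x_i\cdot x_j)/\sqrt n$. Call a degree $k$ *subcritical* if $n\le d^{k-c}$. Put
$$\theta_m=\min\big(1,\sqrt{N_m/n}\big),\qquad D_m(u)=\frac{\theta_m}{\sqrt{nN_m}}\sum_ju_j\Phi_m(x_j).$$
For subcritical $k$ and large $d$, we have $\theta_k=1$. Write $u^{(i)}$ for $u$ with its $i$-th coordinate set to zero. Then
$$\theta_m\,s^{\sf T}K_ms=\sum_is_i\,D_m(s^{(i)})\cdot\Phi_m(x_i).$$

**Lemma 3 (Uniform bound for subcritical degrees).** *If $k$ is subcritical and $1\le m\le k$, then*
$$\Delta_{k,m}:=\mathbb E\sup_{u,v\in[-1,1]^n}\frac1n\sum_i\Big|\Gamma_{D_k(u^{(i)}),D_m(v^{(i)})}(x_i)-1_{k=m}\frac{u^{(i)}\cdot v^{(i)}}n\Big|\to0 .$$

*Proof.* **Decoupling.** Write the absolute values as a supremum over multipliers $w_i\in[-1,1]$. This gives a trilinear form in $w_iu_jv_{j'}$, with $j,j'\ne i$. Split it as $\Theta_0+\Theta_1$, according to whether $j=j'$ or not.

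Let $I$ contain each index independently with probability $p$. Restrict $w$ to $I$, and restrict $u,v$ to its complement. The mean of the restricted form is $p(1-p)[\Theta_0+(1-p)\Theta_1]$. Hence $\Theta_0+\Theta_1$ is a fixed linear combination of these means for $p=1/4$ and $p=1/2$.

It therefore suffices to treat a fixed $I$, with the sum over $i\in I$ and with $u,v$ supported outside $I$. We condition on $(x_j)_{j\notin I}$ and apply (2), which leaves a mean term and a symmetrized term.

**The mean term.** By (4), $\sup_v\|D_m(v)\|\prec1$, and likewise for $D_k$. Let $a$ range over products of two unit tensors whose positive orders sum to $k$. By (2) and (4),
$$\sup_u\|D_k(u)\|_{\rm fl}\le\frac1{\sqrt{nN_k}}\sup_a\sum_j|a\cdot\Phi_k(x_j)|\prec\sqrt{n/N_k}+d^{-1/2}.$$
Also $|D_k(u)\cdot D_k(v)-u\cdot v/n|\le\sqrt{n/N_k}\,\|K_k\|_\square$. By Lemmas 1 and 2, the expectation of the mean term tends to zero.

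**The symmetrized term.** Let $U(x)$ and $V(x)$ have rows $\omega_k^{-1/2}\nabla q_k(x\cdot x_j)$ and $\theta_m\omega_k^{-1/2}\nabla q_m(x\cdot x_j)$ respectively, for $j\notin I$. The symmetrized term is at most
$$\frac4n\,\mathbb E\Big\|\sum_{i\in I}\varepsilon_iU(x_i)V(x_i)^{\sf T}\Big\|+\frac4{\sqrt n}.$$
By (3), $\mathbb E_xUU^{\sf T}$ is the Gram matrix of the vectors $\Phi_k(x_j)/\sqrt{N_k}$. So (4) gives $\|\mathbb E_xUU^{\sf T}\|\prec1$, and in the same way $\|\mathbb E_xVV^{\sf T}\|\prec1$.

We may discard the summands with $\max_{j\notin I}|x_i\cdot x_j|>d^{-1/2}\log d$. They occur with superpolynomially small probability and have polynomially bounded norm.

For the other summands, use $\nabla q_k(x\cdot x_j)=q_k'(x\cdot x_j)(I_d-xx^{\sf T})x_j$. This gives
$$\|U\|^2+\|V\|^2\le(\log d)^C\Big\|\sum_{j\notin I}x_jx_j^{\sf T}\Big\|\prec n/d .$$
Conditional matrix Bernstein bounds the norm of the sum by $\prec n/\sqrt d$, as required. ∎

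**Lemma 4 (Replacing one degree).** *Let $k$ be subcritical and let $J=\sum_{1\le m<k}\nu_m\theta_mK_m+J_0$. Suppose that $\mu$ and the $\nu_m$ are bounded, and that $J_0$ is integrable and independent of the data and $G$. Then $\mathbb EF(\mu K_k+J)-\mathbb EF(\mu G+J)\to0$.*

*Proof.* Let $\varphi(\tau)=\mathbb EF(\mu\sqrt\tau K_k+\mu\sqrt{1-\tau}\,G+J)$. Then
$$\varphi'(\tau)=\frac\mu{2n}\,\mathbb E\Big\langle\frac{s^{\sf T}K_ks}{\sqrt\tau}-\frac{s^{\sf T}Gs}{\sqrt{1-\tau}}\Big\rangle .$$
Set $\nu_k=\mu\sqrt\tau$ and define
$$S_m(u,v)=\sum_iu_iv_i\,\Gamma_{D_k(u^{(i)}),D_m(v^{(i)})}(x_i),\qquad S(u,v)=\sum_iu_iv_i\,\frac{u^{(i)}\cdot v^{(i)}}n .$$
The tensor $D_k(s^{(i)})$ does not depend on $x_i$. Applying (3) in each $x_i$, and Gaussian integration by parts in $G$, gives
$$\mathbb E\langle s^{\sf T}K_ks\rangle=2\sum_{m\le k}\nu_m\,\mathbb E\langle S_m(s^1,s^1)-S_m(s^1,s^2)\rangle,$$
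$$\mathbb E\langle s^{\sf T}Gs\rangle=2\mu\sqrt{1-\tau}\;\mathbb E\langle S(s^1,s^1)-S(s^1,s^2)\rangle .$$
Hence $|\varphi'(\tau)|\le C\tau^{-1/2}\sum_{m\le k}\Delta_{k,m}$. Integrate over $\tau$ and apply Lemma 3. ∎

**End of proof of Theorem 1.** Let $K'=\sum_{k=\ell}^{k_0}\mu_kK_k$. In either regime, Lemma 1 gives
$$\mathbb E\|K-K'\|_\square\le C\Big(\sum_{k>k_0}\mu_k^2\Big)^{1/2}+o(1).$$
The Poincaré inequality gives
$$\operatorname{Var}F(K')\le\frac C{n^2}\sum_{k=\ell}^{k_0}\mathbb E\sup_s\sum_i\Gamma_{D_k(s^{(i)}),D_k(s^{(i)})}(x_i).$$
Each subcritical degree contributes $O(1/n)$ by Lemma 3. A critical degree contributes $\prec1/d$, since $\Gamma_{D,D}\le N_\ell\|D\|^2/(d-1)$, as shown at the start of Section A.3. Thus $F(K')$ concentrates.

Apply Lemma 4 to the subcritical degrees in decreasing order, each time with a fresh copy of $G$. Then let $k_0\to\infty$, using (1). This proves Theorem 1. In the critical regime, the same argument proves
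$$F(K)-\mathbb EF(\mu_\ell K_\ell+\sigma G)\to0\quad\text{in }L^1.\tag{5}$$

### A.3 Proof of Theorem 2

Write $\Phi=\Phi_\ell$ and $N=N_\ell\asymp n$, and regard the $g_i$ as elements of $\mathcal H_\ell$.

Define the matrix $M(x)$ by $A\cdot M(x)B=\Gamma_{A,B}(x)$, and put $M_i=M(x_i)$. By (3), $\mathbb EM=I_N$. Rotational symmetry makes the differential of $\Phi$ a constant multiple of an isometry. Hence $M$ is $N/(d-1)$ times a projection of rank $d-1$, and $\operatorname{tr}M=N$.

#### A.3.1 Structured tensors

Suppose $\ell\ge2$. For $1\le r<\ell$, choose a symmetric $1/4$-net of the unit sphere of $(\mathbb R^d)^{\otimes r}$, of size $e^{O(d^r)}$. Let $\mathcal A$ consist of the tensors $P_\ell(u\otimes v)$, with $u,v$ in the nets of orders $r$ and $\ell-r$. For $\ell=1$, let $\mathcal A=\{0\}$.

Put $\mathcal K=\operatorname{conv}\mathcal A$ and $\rho(A)=\max_{a\in\mathcal A}a\cdot A$. Then $\rho$ is a seminorm, and
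$$\tfrac12\|A\|_{\rm fl}\le\rho(A)\le\|A\|_{\rm fl},\qquad\log|\mathcal A|=O(d^{\ell-1}).$$

Matrix Bernstein gives $\|n^{-1}\sum_i\varepsilon_i(M_i-I_N)\|\prec d^{-1/2}$. By (2) and Lemma 2, there is therefore a random $\eta\prec d^{-1/2}$ such that, simultaneously for all $R,R'\in\mathcal H_\ell$,
$$\frac1n\sum_i|R\cdot(M_i-I_N)R'|\le C\rho(R)\|R'\|+\eta\|R\|\|R'\|.\tag{6}$$

**Lemma 5 (Decomposition).** *Let $A\in\mathcal H_\ell$, $t_0\ge1$ and $j_0\in\mathbb N$. For some $t\in\{2^jt_0:1\le j\le j_0\}$, the projection $T_t$ of $A$ onto $t\mathcal K$ satisfies $t\rho(A-T_t)\le\|A\|^2/j_0$. Moreover $\|T_t\|\le\|A\|$.*

*Proof.* The projection maximizes $T\mapsto(A-T_t)\cdot T$ on $t\mathcal K$, so $(A-T_t)\cdot T_t=t\rho(A-T_t)$. Therefore
$$\|A-T_{t/2}\|^2-\|A-T_t\|^2\ge2(A-T_t)\cdot(T_t-T_{t/2})\ge t\rho(A-T_t).$$
The left sides telescope to at most $\|A\|^2$. The last claim holds because $0\in t\mathcal K$. ∎

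#### A.3.2 A penalized interpolation

From now on, let
$$A=\frac1n\sum_is_i\Phi(x_i),\qquad B=\frac1n\sum_is_ig_i,\qquad H_*=\sigma s^{\sf T}Gs-\mu_\ell\sqrt{N/n}\,\|s\|^2 .$$
The Hamiltonian of $\mu_\ell K_\ell+\sigma G$ is exactly $H_*+n\gamma\|A\|^2$. Call its free energy $F_*$.

The Hamiltonian of $\tilde K$ is $H_*+n\gamma\|B\|^2$, up to an error of at most $Cn^{-1}\sum_i|\|g_i\|^2-N|$. This error has mean $O(\sqrt n)$, so we ignore it.

Since $\sup_s\|A\|=\sup_{\|w\|=1}n^{-1}\sum_i|w\cdot\Phi(x_i)|$, inequality (2) shows that it has bounded moments of every order. The same holds for $B$. Fix $b$ such that the event $\mathcal E=\{\sup_s\|A\|\le b\}$ has probability at least $1/2$. Put
$$Y=1+b+\sup_s\|A\|+\sup_s\|B\|.$$

For fixed $t\ge1$, let $\mathcal S_t$ consist of $0$ and of all tensors of norm at most $b+1$ that equal $t$ times an average of $\lceil\sqrt d\rceil$ elements of $\mathcal A$. Then $\log|\mathcal S_t|=o(n)$. By sampling from a convex combination (Maurey's argument), every element of $t\mathcal K$ of norm at most $b$ lies within $td^{-1/4}$ of $\mathcal S_t$, for large $d$.

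For $T\in\mathcal S_t$, $\tau\in[0,1]$ and $\lambda\ge0$, define
$$R=\sqrt\tau\,(A-T)+\sqrt{1-\tau}\,B,\qquad\Pi=\rho(A-T)+\rho(B),$$
$$H_{\tau,\lambda}(s,T)=H_*+n\gamma\big(\|R\|^2+2A\cdot T-\|T\|^2\big)-n\lambda\Pi .$$
Note that $\|R\|\le Y$ and $\rho(R)\le\Pi\le Y$. Let $F_t(\tau,\lambda)$ be the free energy with $s\sim\pi$ and $T$ uniform on $\mathcal S_t$, and let $\varphi_t=\mathbb EF_t$.

**Concentration.** Consider any Hamiltonian equal to $H_*$ plus $n$ times a function of $(A,B,T)$ whose gradient in $(A,B)$ is $O(Y)$. The spherical and Gaussian Poincaré inequalities, with $\|M\|=N/(d-1)$, show that its free energy has variance $O(1/d)$. Consequently, an inequality between finitely many such free energies that holds on $\mathcal E$ also holds for their means, up to $o(1)$.

**Lemma 6 (Interpolation).** *Let $\kappa=1+2\sup_n|\gamma|$, and fix $t\ge1$ and $\delta\in(0,1)$. There is $\lambda_t\in[\kappa t,\kappa te^{1/\delta}]$, possibly depending on $n$, such that*
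$$|\varphi_t(1,\lambda_t)-\varphi_t(0,\lambda_t)|\le C\delta+o(1),$$
*where $C$ does not depend on $t$ or $\delta$.*

*Proof.* We have
$$\partial_\tau H=\gamma\sum_is_i\,R\cdot\Big(\frac{\Phi(x_i)}{\sqrt\tau}-\frac{g_i}{\sqrt{1-\tau}}\Big)-\frac{n\gamma}{\sqrt\tau}\,R\cdot T .$$
Let $a,\tilde a\in\mathcal A$ attain $\rho(A-T)$ and $\rho(B)$. Put $U=2\gamma T-\lambda a$, which lies in $2\lambda\mathcal K$ when $\lambda\ge\kappa t$. The Hamiltonian is locally Lipschitz. Almost everywhere, the chain rule applies with gradient $s_i(2\gamma\sqrt\tau R+U)$ in $\Phi(x_i)$ and gradient $s_i(2\gamma\sqrt{1-\tau}R-\lambda\tilde a)$ in $g_i$.

Integrate by parts in $x_i$, using (3) for each coordinate of $\Phi$, and in $g_i$. The terms that differentiate the factor $R$ are $\gamma s_i^2\operatorname{tr}(M_i)/n$ and $-\gamma s_i^2N/n$, and they cancel. The terms that differentiate the Gibbs density give
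$$\partial_\tau\varphi_t=-\frac\gamma{\sqrt\tau}\,\mathbb E\langle R\cdot T\rangle+\frac\gamma n\sum_i\mathbb E\langle X_i^{1}-X_i^{2}\rangle,$$
where, for $j=1,2$,
$$X_i^{j}=s_i^1s_i^j\,R^1\cdot\Big(2\gamma(M_i-I_N)R^j+\frac{M_iU^j}{\sqrt\tau}+\frac{\lambda\tilde a^j}{\sqrt{1-\tau}}\Big).$$

Now use (6), together with the bounds $|R\cdot T|\le t\rho(R)$, $|R^1\cdot U^j|\le2\lambda\rho(R^1)$, $|R^1\cdot\tilde a^j|\le\rho(R^1)$ and $\|U^j\|\le2\lambda$. We obtain
$$|\partial_\tau\varphi_t|\le\frac C{\sqrt{\tau(1-\tau)}}\,\mathbb E\big[(\lambda+Y)(\langle\Pi\rangle+\eta Y)\big].$$
Since $Y\Pi\le\lambda\Pi+Y^3/\lambda$ and $\mathbb E\langle\Pi\rangle=-\partial_\lambda\varphi_t$, this yields
$$|\partial_\tau\varphi_t|\le\frac C{\sqrt{\tau(1-\tau)}}\Big(-\lambda\,\partial_\lambda\varphi_t+\frac1\lambda+o(1)\Big),\tag{7}$$
uniformly in $\tau$ and in $\lambda\in[\kappa t,\kappa te^{1/\delta}]$.

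Next, $|\varphi_t|\le C+o(1)$ on this range, with $C$ independent of $t$ and $\delta$. The upper bound follows by dropping the penalty. For the lower bound, restrict to $T=0$ and apply Jensen's inequality with respect to $\pi$. For deterministic $s$, we have $\mathbb E\rho(A)=o(1)$ by (4), and $\mathbb E\rho(B)\le\sqrt{2\log|\mathcal A|/n}=o(1)$.

Integrating (7) against $d\tau\,d\lambda/\lambda$ therefore gives
$$\int_{\kappa t}^{\kappa te^{1/\delta}}|\varphi_t(1,\lambda)-\varphi_t(0,\lambda)|\,\frac{d\lambda}\lambda\le C+o(1).$$
The interval has $d\lambda/\lambda$-measure $1/\delta$, which proves the lemma. ∎

#### A.3.3 End of proof of Theorem 2

Fix $\delta\in(0,1)$, $t_0\ge1$ and an integer $j_0\ge\kappa b^2e^{1/\delta}/\delta$. Let $t$ range over the finite set in Lemma 5.

On $\mathcal E$, every $s$ has a value of $t$ for which $\lambda_t\rho(A-T_t)\le\delta$. Rounding $T_t$ gives a tensor $T\in\mathcal S_t$ with
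$$\lambda_t\,\rho(A-T)\le\delta+o(1),\qquad\|T-T_t\|=o(1).\tag{8}$$

At $\tau=1$ the Hamiltonian is $H_*+n\gamma\|A\|^2-n\lambda\Pi$, so $F_t(1,\lambda_t)\le F_*$.

For the converse, let $\Lambda=\max_t\lambda_t$. By (8) and $\log|\mathcal S_t|=o(n)$, on $\mathcal E$ the quantity $\max_tF_t(1,\lambda_t)+\delta+o(1)$ is at least the free energy of $H_*+n\gamma\|A\|^2-n\Lambda\rho(B)$. We pass to means by concentration. By Jensen's inequality, the term $n\Lambda\rho(B)$ costs at most $\Lambda\,\mathbb E\langle\rho(B)\rangle$ under the Gibbs measure of $F_*$. This is $o(1)$, since that measure is independent of the $g_i$.

Combining the two bounds with Lemma 6,
$$\Big|\mathbb EF_*-\max_t\varphi_t(0,\lambda_t)\Big|\le C\delta+o(1).\tag{9}$$

At $\tau=0$ we need one more observation. Suppose a Gibbs measure on $s$ depends on the $g_i$ only through their Gram matrix. Applying a common uniformly random rotation to all the $g_i$ shows that
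$$\mathbb E\langle\rho(B)\rangle\le\mathbb EY\sqrt{2\log|\mathcal A|/N}=o(1).\tag{10}$$

**Case (i).** If $\ell=1$, then $T=0$ and $\Pi=0$, so $H_{0,\lambda}$ is the Hamiltonian of the Gaussian model.

Now let $\gamma\le0$. We have
$$2A\cdot T-\|T\|^2=\|T\|^2+2(A-T)\cdot T\ge-2t\rho(A-T).$$
Since $\lambda_t\ge2|\gamma|t$, it follows that $H_{0,\lambda_t}\le H_*+n\gamma\|B\|^2$.

Conversely, restrict to $T=0$ and apply Jensen's inequality under the Gibbs measure of the Gaussian model. That measure is independent of the data, so (4) and (10) give $\mathbb E\langle\Pi\rangle=o(1)$.

Hence $\varphi_t(0,\lambda_t)=\mathbb EF(\tilde K)+o(1)$. Part (i) follows from (5) and (9) by letting $\delta\to0$.

**Case (ii), upper bound.** For any square-integrable $\xi$, let $\psi(\xi)$ be the expression in braces in Theorem 2. By (1), $\psi$ is Lipschitz in the Wasserstein distance $W_2$ on sets of laws with bounded second moment, uniformly in $n$.

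Put $h^T_i=T\cdot\Phi(x_i)$. Dropping the penalty gives
$$\varphi_t(0,\lambda_t)\le\mathbb E\max_{T\in\mathcal S_t}\big\{F(\tilde K,2\gamma h^T)-\gamma\|T\|^2\big\}+o(1).$$
We exchange the maximum and the expectation in three steps.

1. Clip each $h_i^T$ to $[-L,L]$. By (1), (4), and (2) with $\chi(y)=(|y|-L)_+$, the largest resulting error over $T$ has mean at most $C/L+o(1)$.
2. Given $\tilde K$, each clipped free energy has bounded differences $O(L/n)$ in the $x_i$. Since $\log|\mathcal S_t|=o(n)$, its largest deviation from its conditional mean, over $T$, has expectation $o(1)$.
3. This conditional mean depends on $T$ only through a law on $[-L,L]$, and is Lipschitz in that law for $W_1$. Such laws have finite nets that do not depend on $n$. At each point of a net, the conditional mean has vanishing variance by the Gaussian Poincaré inequality.

Letting $L\to\infty$, we get $\varphi_t(0,\lambda_t)\le\max_T\psi(T\cdot\Phi(x))+o(1)$. By the observation after Lemma 2, $T\cdot\Phi(x)$ is within $o(1)$ of $\Xi_\ell$ in $L^2$, uniformly in $T\in\mathcal S_t$. With (9) and $\delta\to0$, this gives $\mathbb EF_*\le\sup_{\Xi_\ell}\psi+o(1)$.

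**Case (ii), lower bound.** Fix $\xi=\sum_ac_a\mathrm{He}_\ell(v_a\cdot z)$, embed the $v_a$ in $\mathbb R^d$, and put $T_0=\sum_ac_aP_\ell(v_a^{\otimes\ell})$.

Since $\|\cdot\|_{\rm fl}\le2\rho$, each $P_\ell(v_a^{\otimes\ell})$ lies in $2\mathcal K$. Thus $T_0\in t_0\mathcal K$ for the choice $t_0=1+2\sum_a|c_a|$. Moreover,
$$T_0\cdot\Phi(x)=(1+o(1))\sum_ac_aq_\ell(v_a\cdot x),$$
which converges to $\xi$ in $W_2$.

The projection $T_t$ maximizes $2A\cdot T-\|T\|^2$ over $t\mathcal K$, and this set contains $T_0$. By (8), on $\mathcal E$ the quantity $\max_tF_t(0,\lambda_t)+\delta+o(1)$ is therefore at least the free energy of
$$H_*+n\gamma\big(\|B\|^2+2A\cdot T_0-\|T_0\|^2\big)-n\Lambda\rho(B).$$
Pass to means by concentration, and remove the last term by Jensen's inequality and (10). With (9) and $\delta\to0$, we obtain $\mathbb EF_*\ge\psi(\xi)-o(1)$.

It remains to take the supremum over $\xi$. By (1),
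$$\psi(\xi)\le\psi(0)+2\gamma\|\xi\|_{L^2}-\gamma\|\xi\|_{L^2}^2,$$
so only variables with $\|\xi\|_{L^2}\le2$ matter. By Gaussian hypercontractivity they have bounded fourth moments, so their laws are totally bounded in $W_2$. A finite set of them, independent of $n$, approximates the supremum to any given accuracy. Together with (5), this proves part (ii). ∎

### A.4 Proofs of Corollary 1, Proposition 1 and Corollary 2

**Proof of Corollary 1.** Divide the cube into $\lceil2/\delta\rceil^n$ cells of side at most $\delta$. In each cell where $\Omega\not\equiv-\infty$, choose a point at which $\Omega$ is within $1$ of its supremum on the cell. Let $\pi$ give these points weights proportional to $e^{\beta\Omega}$. Then
$$\big|\mathrm{OPT}(J,h)-\beta^{-1}F(\beta J,\beta h)\big|\le\delta\big(2\|J\|_\square+\|h\|_1/n\big)+\beta^{-1}\log\lceil2/\delta\rceil+1/n .$$
All the matrices involved have bounded expected cut norm, and only fields with $\|\xi\|_{L^2}\le2$ matter. Apply the theorems to $\beta f$, then let $\beta\to\infty$, and then $\delta\to0$. ∎

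**Proof of Proposition 1.** Put $p=1/\alpha$. By Lemma 1 we may replace $K$ by $K_\ell$.

Fix a unit vector $v$, choose $y$ with $\mathbb P(\zeta>y)=p/2$, and set $s_i=1\{\sqrt d\,v\cdot x_i>y\}$. This vector is feasible with probability tending to one. For small $p$, the law of large numbers gives
$$\|A\|\ge\frac{A\cdot\Phi(v)}{\sqrt N}=\frac1n\sum_is_iq_\ell(v\cdot x_i)\to\mathbb E[\mathrm{He}_\ell(\zeta);\zeta>y]\ge cp(\log\alpha)^{\ell/2}.$$
Since $s^{\sf T}K_\ell s/n\ge\sqrt\alpha\,(\|A\|^2-p^2)-o(1)$, the first bound follows.

There are at most $e^{np\log(e/p)}$ feasible vectors. For each of them, $\|B\|$ is distributed as $\|s\|\|g_1\|/n$. Gaussian concentration and a union bound give, with probability tending to one,
$$\max_s\|B\|\le p+p\sqrt{2\log(e/p)}+o(1).$$
Since $s^{\sf T}Ws/n\le\sqrt{n/N}\,\|B\|^2$, the second bound follows. ∎

**Proof of Corollary 2.** Take $f=-\operatorname{sign}$ and $\ell=3$. The even coefficients vanish, and $\bar\sigma^2:=\sum_{k\ge3}\mu_k^2=1-2/\pi$.

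Extend the cut size to $[-1,1]^n$ so that it is affine in each coordinate. This does not change its maximum. We have
$$8\big(\mathrm{cut}(s)-|E|/2\big)=\sqrt n\,s^{\sf T}Ks-\Big[\sum_{i\ne j}s_is_j+\sqrt n\,|\mu_{1,d}|\,s^{\sf T}K_1s\Big].$$
Let $y_i=(1,\sqrt d\,x_i)$ and $y(s)=n^{-1}\sum_is_iy_i$. The bracket is always at least $-n-n\sqrt d=-o(n^{3/2})$, and it is at most $0$ when $y(s)=0$. Corollary 1 gives $\max_ss^{\sf T}Ks/n\to2P_*\bar\sigma$ in $L^1$. This proves the upper bound.

For the lower bound, let $\hat s$ maximize $s^{\sf T}Ks/n-\|y(s)\|^2$ over $\{\pm1\}^n$. Up to $O(d/n)$, the penalty is $s^{\sf T}Js/n$ with $J=-\theta_1K_1-\mathbf 1\mathbf 1^{\sf T}/n$, a term that Lemma 4 allows. The truncation in Section A.2 and the proof of Corollary 1 therefore let us replace $K$ by $\bar\sigma G$ in the expected penalized maximum.

The maximizer of $s^{\sf T}Gs$ is independent of the data, so its expected penalty is $(d+1)/n$. The expected penalized maximum is thus at least $2P_*\bar\sigma-o(1)$. Comparison with the unpenalized maximum shows that $\|y(\hat s)\|\to0$ and $\hat s^{\sf T}K\hat s/n\to2P_*\bar\sigma$ in probability.

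The $y_i$ are isotropic, and their marginals have bounded fourth moments. By (2) and $n/d\to\infty$, we have $\inf_{\|w\|=1}n^{-1}\sum_i|w\cdot y_i|\ge c$ with probability tending to one. On this event, the convex set $y([-1,1]^n)$ contains the ball of radius $c$. Hence there is $v$ with $y(v)=y(\hat s)$ and $\|v\|_\infty\le\|y(\hat s)\|/c$.

The vector $s'=(\hat s-v)/(1+\|v\|_\infty)$ lies in the cube and satisfies $y(s')=0$ and $\|s'-\hat s\|_\infty\to0$. By Lemma 1, $s'^{\sf T}Ks'/n\to2P_*\bar\sigma$ in probability. This proves the lower bound. ∎
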